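# Implicit Graph Neural Diffusion Networks Revisited: Counterexamples, Corrected Bounds, and Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dirichlet Implicit Graph Neural Networks (DIGNNs) diffuse node embeddings with a learned graph Laplacian. The main theorem of Fu, Dupty, Dong and Lee bounds their transductive generalization gap, uniformly over the learned Laplacian and independently of the embedding dimension $d$. However, that theorem is false as stated, so it cannot be proved at full strength. We give a counterexample on a path that meets every hypothesis, has a bounded loss, and violates the bound for every training set. We then give short proofs of two corrections for losses in $[0,1]$. The first keeps the claimed inequality and replaces one absolute constant by a quantity of order $d$, up to a logarithmic factor. The second gives the claimed inequality unchanged once the hyperparameter $\mu$ is at least $4\sqrt n+2$ times the largest Laplacian eigenvalue, where $n$ is the number of nodes. The orders $d$ and $\sqrt n$ are both necessary. Neither proof uses Rademacher complexity, symmetrization, or a contraction lemma.

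## 1 Introduction

Implicit graph neural networks (GNNs) obtain node representations by solving a fixed-point equation on the graph. In the DIGNN model of Fu et al. (2023), the equation is $\mathbf Z=\mathbf X-\mu^{-1}\Delta_\Phi\mathbf Z$, and the Laplacian $\Delta_\Phi$ depends on trainable matrices $\Phi$. Such a layer needs a *convergence* guarantee for its fixed-point iteration and a *generalization* guarantee that remains valid after $\Phi$ has been fitted.

Fu et al. address generalization in their Theorem 5.6 and combine it with convergence in their Corollary 5.8. Their argument passes through a transductive Rademacher theorem, a comparison of two Rademacher complexities, Talagrand's contraction lemma, and a recursion over the diffusion steps. The recursion, however, moves a supremum over $\Phi$ outside an expectation. This discards the cost of learning $\Phi$, and we show that the resulting statement is false.

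We therefore prove corrected statements, by a more direct route. Each edge weight of $\Delta_\Phi$ is a constant times a product of four numbers in $[0,1]$, and comparing any of these numbers with a threshold is a quadratic inequality in three Gram matrices. The factorization gives the spectral bound at once. It also shows that few Laplacians remain after rounding, so a union bound gives generalization.

Our results are as follows:

- We disprove the claimed generalization bound, at every depth $T\ge2$ and at equilibrium (Theorem 4.1).
- For bounded losses, we prove it with one constant changed (Theorem 5.2). The new constant has the optimal dependence on $d$, up to a logarithmic factor (Proposition 4.2).
- We prove a dimension-free bound in a few lines (Theorem 5.3). It yields the original inequality on a range of $\mu$ that is optimal up to a constant factor.
- We prove the claimed convergence rates in suitable norms (Corollary 5.5), and show that they fail in the spectral norm (Proposition 4.3).

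The Appendix contains the proofs.

## 2 Related Work

**Generalization of GNNs.** El-Yaniv and Pechyony (2009) developed transductive Rademacher complexity, and Esser et al. (2021) applied it to GNNs. Ju et al. (2023) obtained PAC-Bayesian bounds in terms of a given diffusion matrix. The closest work to ours is Fu et al. (2023). The model and the eigenvalue bound $\Lambda$ below are theirs, and our factorization reorganizes the inequalities behind that bound. We know of no other proof or correction of their generalization theorem.

**Implicit networks and parameter counting.** Wu Fung and Berkels (2024) treat contractive implicit networks on independent samples, using covering numbers and Dudley's inequality. They assume bounded parameters and Lipschitz dependence on them. In DIGNN one parameter matrix is unconstrained, and the weights have a denominator that may approach zero. We therefore build a cover by counting polynomial sign patterns, a standard method that goes back to Warren (1968) and Goldberg and Jerrum (1995). Contraction in a maximum norm is also an established tool for implicit layers (Jafarpour et al., 2021).

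## 3 Preliminaries and Background

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For a matrix $\mathbf Z$ with rows $\mathbf z_i$, put $\|\mathbf Z\|_\infty=\max_i\|\mathbf z_i\|$. The graph has $n\ge2$ nodes, a symmetric nonnegative adjacency matrix $\mathbf A$, and degrees $D_i=\sum_jA_{ij}$.

### 3.1 The DIGNN model

The input layer produces embeddings $\mathbf X\in\mathbb R^{n\times d}$ with rows $\mathbf x_i$. For $\Phi=(\Theta_\chi,\Theta_\phi,\Theta_\varphi)$, set
$$
s_i=\|\Theta_\chi\mathbf x_i\|,\qquad
b_{ij}=|(\Theta_\phi\Theta_\chi\mathbf x_i)^\top\Theta_\phi\Theta_\chi\mathbf x_j|,\qquad
p_{ij}=\|\Theta_\varphi(\mathbf x_i-\mathbf x_j)\|.
$$
Fix $\epsilon>0$. The graph neural Laplacian is defined when all $s_i>0$, by
$$
(\Delta_\Phi\mathbf Z)_i=\sum_j\frac{A_{ij}}{D_i}\,w_{ij}\,(\mathbf z_i-\mathbf z_j),\qquad
w_{ij}=\tanh\Big(\frac1{p_{ij}+\epsilon}\Big)\frac{\tanh b_{ij}}{\tanh s_i}.\tag{1}
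$$
Its vertex weights are $\chi(i)=D_i\tanh s_i$, and $\lambda_\Phi$ denotes its largest eigenvalue. For $\mu>0$, the iteration $\mathbf Z^{(t+1)}=\mathbf X-\mu^{-1}\Delta_\Phi\mathbf Z^{(t)}$ with $\mathbf Z^{(0)}=\mathbf 0$ gives
$$
\mathbf Z_\Phi^{(T)}=\sum_{t=0}^{T-1}(-\Delta_\Phi/\mu)^t\,\mathbf X.\tag{2}
$$
An output layer $h$ predicts $h(\mathbf z_i)$ at node $i$, and the loss there is $\ell(h(\mathbf z_i),y_i)$.

Assumptions 1–5 of Fu et al. are:

1. The graph is connected.
2. $\|\mathbf x_i\|\le c_X$ for all $i$.
3. $\|\Theta_\chi\|\le c_\chi$ and $\|\Theta_\phi\|\le c_\phi$.
4. $\ell$ is $\rho_\ell$-Lipschitz in the prediction.
5. $h$ is $\rho_h$-Lipschitz.

We add one assumption, which Remark 4.5 shows cannot be omitted:

6. $\ell$ takes values in $[0,1]$.

All six hold in our theorems and propositions, including the counterexamples. Let $\Omega$ be the set of all $\Phi$ that satisfy Assumption 3 and have every $s_i>0$. As in the proof of Fu et al. (their Lemma B.9 and Theorem B.10), $\mathbf X$ and $h$ are fixed and $\Phi$ ranges over $\Omega$. Put
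$$
\rho=\rho_\ell\rho_h,\qquad \Lambda=2c_\phi^2c_\chi c_X\cosh(c_\chi c_X),\qquad q=\Lambda/\mu .
$$
When $q<1$ we also allow $T=\infty$, since (2) then converges by Lemma 5.1.

### 3.2 Transductive learning and the claimed bound

The training set $S$ is a uniformly random set of $m$ nodes, where $1\le m<n$. The other $u=n-m$ nodes form the test set. The generalization gap of a representation $\mathbf Z$ is
$$
G(\mathbf Z)=\frac1u\sum_{i\notin S}\ell(h(\mathbf z_i),y_i)-\frac1m\sum_{i\in S}\ell(h(\mathbf z_i),y_i).
$$
Assumptions 4 and 5 give, for every $S$,
$$
|G(\mathbf Z)-G(\mathbf Z')|\le2\rho\,\|\mathbf Z-\mathbf Z'\|_\infty.\tag{3}
$$
For $\delta\in(0,1)$, let
$$
c_1=\frac1m+\frac1u,\qquad
c_2=\frac{n}{(n-\frac12)\big(1-\frac1{2\max(m,u)}\big)},\qquad
r(\delta)=\sqrt{\frac{c_1c_2}2\log\frac1\delta}.
$$
Theorem 5.6 of Fu et al. claims that, with probability at least $1-\delta$, all $\Phi\in\Omega$ satisfy
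$$
G(\mathbf Z_\Phi^{(T)})\le\frac{\rho c_X}{\sqrt n}\sum_{t=0}^{T-1}\Big(\frac{\lambda_\Phi}\mu\Big)^t+c_0c_1\sqrt{\min(m,u)}+r(\delta),\tag{4}
$$
where $c_0=\sqrt{32\log(4e)/3}$. It also claims the weaker inequality, which we call (4′), with $\Lambda$ in place of $\lambda_\Phi$. Their Corollary 5.8 includes (4′) for $T=\infty$ and $\mu>\Lambda$.

### 3.3 Two classical tools

**Lemma 3.1 (Sampling without Replacement).** *If $\mathbf Z$ does not depend on $S$, then $\Pr[G(\mathbf Z)>r(\delta)]\le\delta$.*

This is a special case of Lemma 2 of El-Yaniv and Pechyony (2009). We include a direct proof based on the martingale of Serfling (1974).

**Lemma 3.2 (Warren's Bound).** *Let $P_1,\dots,P_N$ be real polynomials of degree at most $2$ in $k\le N$ variables. The vector $(\mathbf 1[P_l(\mathbf v)>0])_{l\le N}$ takes at most $2(4eN/k)^k$ values as $\mathbf v$ ranges over $\mathbb R^k$.*

We quote this form from Anthony and Bartlett (1999, Theorem 8.3); see also Bartlett et al. (2019). Listing each polynomial $k$ times gives the bound $2(4eN)^k$ for every $N\ge1$.

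## 4 The Claimed Bounds: Counterexamples

Put $\tau=\tanh(1/\epsilon)$, which is close to $1$ for small $\epsilon$. In the asymptotic statements below, $\epsilon$ and $\delta$ are fixed.

**Theorem 4.1 (Failure of the Generalization Bound).** *Let $n\ge2$ and $\mu\ge2$. There is an instance on the $n$-node path, with $d=n+1$, $c_X=\sqrt2$, $c_\chi=c_\phi=1$ and $\rho=\mu$, in which every training set admits a $\Phi\in\Omega$ with*
$$
G(\mathbf Z_\Phi^{(T)})\ge\tau/6\qquad\text{for all }T\ge2 .
$$
*If $13\le\mu\le\tau\sqrt n/24$ and $\min(m,u)$ is large enough, then $\mu>2\Lambda$, and both (4) and (4′) fail for every training set and every $2\le T\le\infty$.*

In this example the vertex weights $\chi(i)$ memorize the training set. A variant shows how far $c_0$ must be increased.

**Proposition 4.2 (Necessary Dependence on the Dimension).** *For even $k$, there are instances with $n=k^2$, $m=u$, $d=2k+1$, $T=2$ and $q<1/2$ with the following property. Even with $c_0$ replaced by $d/6$, some $\Phi\in\Omega$ violates (4′) with probability tending to $1$ as $k\to\infty$.*

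Corollaries 5.3 and 5.8 of Fu et al. also use the rate $\|\mathbf Z^{(T)}-\mathbf Z^\star\|\le q^T\|\mathbf Z^\star\|$ in the spectral norm, where $\mathbf Z^\star$ is the equilibrium. But $\Delta_\Phi$ is self-adjoint for the $\chi$-weighted inner product, and its spectral norm can be much larger than $\lambda_\Phi$.

**Proposition 4.3 (Failure of the Rate in the Spectral Norm).** *Let $c_X=c_\chi=c_\phi=1$ and fix $\mu>\Lambda$. There are instances on the $n$-node star with $\|\mathbf Z^{(1)}-\mathbf Z^\star\|/\|\mathbf Z^\star\|\to1$ as $n\to\infty$.*

*Remark 4.4 (The faulty step).* For a fixed matrix $\mathbf U$ and independent random signs $\boldsymbol\varepsilon$, one has $\mathbb E\|\boldsymbol\varepsilon^\top\mathbf U\|\le\|\mathbf U\|_F$. Lemma B.9 of Fu et al. uses this to bound $\mathbb E\sup_\Phi\|\boldsymbol\varepsilon^\top\Delta_\Phi^t\mathbf X\|$ by $\sup_\Phi\|\Delta_\Phi^t\mathbf X\|_F$. This is invalid because the maximizing $\Phi$ depends on $\boldsymbol\varepsilon$. For a single $\Phi$ chosen before the split, (4) follows from Lemma 3.1 alone, but that case does not cover a trained model.

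*Remark 4.5 (The loss and the output layer).* The theorem of El-Yaniv and Pechyony used by Fu et al. requires a bounded loss. Without Assumption 6, take $h\equiv0$ and $\ell(a,y)=|a-y|$, with one label equal to $R$ and the others $0$. The gap is $R/u$ with probability $u/n$, and $R$ is arbitrary.

Nor can $h$ range over all Lipschitz maps. Take $T=1$, zero labels, the loss $\min(1,|a-y|)$, and embeddings in the unit ball of $\mathbb R^3$ separated by distances of order $n^{-1/3}$. If $h$ is the distance to the set of training embeddings, the gap is at least of order $n^{-1/3}$.

## 5 Convergence and Generalization: Corrected Bounds

### 5.1 Factorization of the edge weights

Let $\kappa_\Phi=2\max_i(\Delta_\Phi)_{ii}$, and read $(\tanh0)/0$ as $1$.

**Lemma 5.1 (Factorization and Spectral Range).** *For $\Phi\in\Omega$,*
$$
w_{ij}=\frac\Lambda2\cdot\tanh\Big(\frac1{p_{ij}+\epsilon}\Big)\cdot\frac{\tanh b_{ij}}{b_{ij}}\cdot\frac{s_i\coth s_i}{\cosh(c_\chi c_X)}\cdot\frac{b_{ij}}{c_\phi^2c_\chi c_X\,s_i},\tag{5}
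$$
*and the four factors after $\Lambda/2$ lie in $[0,1]$. Moreover,*
$$
\|\Delta_\Phi\mathbf Z\|_\infty\le\kappa_\Phi\|\mathbf Z\|_\infty,\qquad 0\le\lambda_\Phi\le\kappa_\Phi\le\min(2\lambda_\Phi,\Lambda).
$$

### 5.2 Generalization

**Theorem 5.2 (Corrected Transductive Generalization Bound).** *Fix $\mu>0$, $T\ge1$ and $\delta\in(0,1)$, and put*
$$
K=1+\Big\lfloor8\sqrt n\sum_{t=0}^{T-1}tq^t\Big\rfloor,\qquad c_0'=2d\sqrt{\log(60n^2K)}.
$$
*With probability at least $1-\delta$, all $\Phi\in\Omega$ satisfy*
$$
G(\mathbf Z_\Phi^{(T)})\le\frac{\rho c_X}{\sqrt n}+c_0'\sqrt{c_1}+r(\delta).\tag{6}
$$
*In particular, (4) and (4′) hold with $c_0'$ in place of $c_0$.*

For $q<1$ we have $K\le1+8\sqrt n\,q/(1-q)^2$. Thus, for fixed $q<1$, $c_0'=O(d\sqrt{\log n})$ uniformly in $T\le\infty$. On the instances of Proposition 4.2, this is within a factor $O(\sqrt{\log d})$ of the best possible constant.

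**Theorem 5.3 (Dimension-Free Bound).** *With probability at least $1-\delta$, simultaneously for all $\Phi\in\Omega$, $\mu>0$ and $T\ge1$,*
$$
G(\mathbf Z_\Phi^{(T)})\le2\rho c_X\sum_{t=1}^{T-1}\Big(\frac{\kappa_\Phi}\mu\Big)^t+r(\delta).\tag{7}
$$
*On this event, (4) and (4′) hold with their original constants if $T=1$ or $\mu\ge(4\sqrt n+2)\lambda_\Phi$.*

*Remark 5.4 (Sharpness).* Theorem 4.1 shows that the order $\sqrt n$ in the last condition cannot be reduced. In that example, the first term of (7) is also less than $13$ times the actual gap. Fu et al. proposed that a smaller ratio $\lambda_\Phi/\mu$ improves generalization. Inequality (7) confirms this, but without a factor $1/\sqrt n$ in front of the ratio.

### 5.3 Convergence

Let $\|\mathbf Z\|_\chi^2=\sum_i\chi(i)\|\mathbf z_i\|^2$.

**Corollary 5.5 (Convergence and Generalization at Equilibrium).** *The equation $\mathbf Z=\mathbf X-\mu^{-1}\Delta_\Phi\mathbf Z$ has a unique solution $\mathbf Z^\star$, and for finite $T$,*
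$$
\|\mathbf Z_\Phi^{(T)}-\mathbf Z^\star\|_\chi\le(\lambda_\Phi/\mu)^T\|\mathbf Z^\star\|_\chi,\qquad
\|\mathbf Z_\Phi^{(T)}-\mathbf Z^\star\|_\infty\le q^T\|\mathbf Z^\star\|.
$$
*Hence the iteration converges when $\mu>\lambda_\Phi$. When $\mu>\Lambda$, Theorems 5.2 and 5.3 with $T=\infty$ bound $G(\mathbf Z^\star)$.*

## 6 Conclusion

The generalization bound claimed for DIGNN omits the cost of learning the Laplacian and is false. For losses in $[0,1]$, it becomes true if its constant grows almost linearly with the dimension, or if $\mu/\lambda_\Phi$ is at least of order $\sqrt n$. Both corrections follow by comparing each model with a representative chosen before the split. Like the original argument, ours keeps the input and output layers fixed. Training those layers would add their own complexity terms.

## References

- M. Anthony and P. L. Bartlett (1999). *Neural Network Learning: Theoretical Foundations.* Cambridge University Press.
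- P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20. arXiv:1703.02930.
- R. El-Yaniv and D. Pechyony (2009). Transductive Rademacher complexity and its applications. *JAIR* 35. arXiv:1401.3441.
- P. M. Esser, L. C. Vankadara and D. Ghoshdastidar (2021). Learning theory can (sometimes) explain generalisation in graph neural networks. *NeurIPS.* arXiv:2112.03968.
- G. Fu, M. H. Dupty, Y. Dong and W. S. Lee (2023). Implicit graph neural diffusion networks: Convergence, generalization, and over-smoothing. arXiv:2308.03306.
- P. W. Goldberg and M. R. Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.
- S. Jafarpour, A. Davydov, A. V. Proskurnikov and F. Bullo (2021). Robust implicit networks via non-Euclidean contractions. *NeurIPS.* arXiv:2106.03194.
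- H. Ju, D. Li, A. Sharma and H. R. Zhang (2023). Generalization in graph neural networks: Improved PAC-Bayesian bounds on graph diffusion. *AISTATS.* arXiv:2302.04451.
- R. J. Serfling (1974). Probability inequalities for the sum in sampling without replacement. *Annals of Statistics* 2.
- R. Vershynin (2018). *High-Dimensional Probability.* Cambridge University Press.
- H. E. Warren (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS* 133.
- S. Wu Fung and B. Berkels (2024). A generalization bound for a family of implicit networks. arXiv:2410.07427.

# Appendix

## A Proofs

### A.1 Proofs for Section 3

#### A.1.1 Proof of Lemma 3.1

Let $a_i\in[0,1]$ be the loss at node $i$. Replacing each $a_i$ by $1-a_i$ and $S$ by its complement preserves the gap, so we may assume $u\ge m$.

Draw the training nodes $i_1,\dots,i_m$ one at a time, and let $M_j$ be the mean loss of the nodes left after $j$ draws. Then $G=\frac nm(M_m-M_0)$ and
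$$
M_j-M_{j-1}=\frac{M_{j-1}-a_{i_j}}{n-j}.
$$
Given the past, this increment has mean zero and lies in an interval of length $1/(n-j)$. The Hoeffding–Azuma inequality gives $\Pr[G>x]\le e^{-2x^2/V}$ for $x>0$, where
$$
V=\frac{n^2}{m^2}\sum_{l=u}^{n-1}\frac1{l^2}\le\frac{n^2}{m^2}\Big(\frac1{u-\frac12}-\frac1{n-\frac12}\Big)=c_1c_2 .
$$
Take $x=r(\delta)$. ∎

### A.2 Proofs for Section 4

#### A.2.1 A common construction

On the unweighted path $1,\dots,n$, let $\sigma_i=(-1)^i$ and $\mathbf x_i=(\sigma_i,\boldsymbol\xi_i)$, where the $\boldsymbol\xi_i$ are unit vectors. Let $h$ return the first coordinate. For a symmetric matrix $\mathbf 0\preceq\mathbf M\preceq\mathbf I$, take
$$
\Theta_\chi=\operatorname{diag}(\tfrac14,\mathbf M^{1/2}),\qquad\Theta_\phi=\operatorname{diag}(1,\mathbf 0),\qquad\Theta_\varphi=\mathbf 0 .
$$
This $\Phi$ lies in $\Omega$ with $c_X=\sqrt2$ and $c_\chi=c_\phi=1$. We have $\rho_h=1$ and $\Lambda=2\sqrt2\cosh\sqrt2<6.2$.

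Since $p_{ij}=0$ and $b_{ij}=1/16$, the weight $w_{ij}$ depends only on $i$:
$$
w_{ij}=w_i=\omega(\boldsymbol\xi_i^\top\mathbf M\boldsymbol\xi_i),\qquad
\omega(x)=\frac{\tau\tanh(1/16)}{\tanh\sqrt{1/16+x}}.
$$
Put $v_i^{(t)}=\sigma_ih(\mathbf z_i^{(t)})$. Neighbors have opposite signs, so $v_i^{(1)}=1$ and
$$
v_i^{(t+1)}=1-\frac{w_i}\mu\Big(v_i^{(t)}+\sum_j\frac{A_{ij}}{D_i}v_j^{(t)}\Big).\tag{8}
$$

#### A.2.2 Proof of Theorem 4.1

Take $\boldsymbol\xi_i=\mathbf e_i\in\mathbb R^n$, labels $y_i=\sigma_i$, and $\ell(a,y)=\min(1,\mu|a-y|)$. None of these depends on $S$.

Given $S$, let $\mathbf M$ be the diagonal indicator matrix of $S$. Then $w_i=\omega(1)$ on training nodes and $w_i=\omega(0)$ on test nodes. Concavity of $\tanh$ on $[0,\infty)$, together with $\tanh x\le x$ and $\tanh1>3/4$, gives
$$
\frac\tau4\le\omega(0)\le\frac{1/16}{3/16}=\frac13,\qquad
\frac{\omega(1)}{\omega(0)}\le\frac{\tanh(1/4)}{\tanh1}\le\frac13 .
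$$
Thus $2w_i/\mu\le1/3$, and induction in (8) gives $v_i^{(t)}\in[\frac23,1]$ for all $t\ge1$. For $T\ge2$, (8) then yields
$$
\mu\,|h(\mathbf z_i^{(T)})-y_i|=\mu(1-v_i^{(T)})\in[\tfrac43w_i,\,2w_i]\subset[0,1].
$$
This quantity is therefore the loss at node $i$, and
$$
G(\mathbf Z_\Phi^{(T)})\ge\tfrac43\omega(0)-2\omega(1)\ge\tfrac23\omega(0)\ge\tau/6 .
$$
The case $T=\infty$ follows by taking limits.

If $13\le\mu\le\tau\sqrt n/24$, then $q<1/2$, and the first term of (4′) is at most $2\sqrt2\,\mu/\sqrt n<\tau/8$. The other two terms are $O(\min(m,u)^{-1/2})$. So (4′) fails when $\min(m,u)$ is large, and so does (4), because $\lambda_\Phi\le\Lambda$. ∎

For Remark 5.4, note that here $\kappa_\Phi=2\omega(0)\le\mu/3$. The first term of (7) is at most $3\sqrt2\,\kappa_\Phi$, the gap is at least $\kappa_\Phi/3$, and $9\sqrt2<13$.

#### A.2.3 Proof of Proposition 4.2

Index the $k^2$ nodes of the path by pairs $(j,l)\in\{1,\dots,k\}^2$, and take $\boldsymbol\xi_{(j,l)}=(\mathbf e_j,\mathbf e_l)/\sqrt2\in\mathbb R^{2k}$. Such pairs of basis vectors are a familiar shattering device (e.g., Bartlett et al., 2019). Put
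$$
\mu=13,\qquad\eta=\frac1{8\sqrt k},\qquad\omega_\pm=\omega\Big(\frac{1\pm\eta}2\Big),\qquad\rho=\frac{\mu}{2(\omega_--\omega_+)}.
$$
Since $\omega'(1/2)<0$, we have $\rho=O(\sqrt k)$. Use the labels $y_i=\sigma_i(1-2\omega_+/\mu)$ and the loss $\min(1,\rho|a-y|)$.

Let $\mathbf E$ be the $k\times k$ matrix with entry $+1$ at training nodes and $-1$ at test nodes. If $\|\mathbf E\|\le8\sqrt k$, then
$$
\mathbf M=\frac12\begin{pmatrix}\mathbf I&\eta\mathbf E\\ \eta\mathbf E^\top&\mathbf I\end{pmatrix}
$$
satisfies $\mathbf 0\preceq\mathbf M\preceq\mathbf I$ and $\boldsymbol\xi_{(j,l)}^\top\mathbf M\boldsymbol\xi_{(j,l)}=(1+\eta E_{jl})/2$. By (8), $v_i^{(2)}=1-2w_i/\mu$. Every training loss is therefore $0$ and every test loss is $1$, so $G=1$. With $c_0$ replaced by $d/6$, the right side of (4′) is
$$
O(k^{-1/2})+\frac{2k+1}6\cdot\frac{2\sqrt2}k+O(k^{-1})\longrightarrow\frac{2\sqrt2}3<1 .
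$$

It remains to bound $\|\mathbf E\|$. The unit sphere of $\mathbb R^k$ has a $1/4$-net of size at most $9^k$, and $\|\mathbf E\|\le2\max\mathbf a^\top\mathbf E\mathbf b$ over net points $\mathbf a,\mathbf b$ (Vershynin, 2018, Sections 4.2 and 4.4). If the entries were independent uniform signs, Hoeffding's inequality would give
$$
\Pr[\|\mathbf E\|>8\sqrt k]\le81^ke^{-8k}\le e^{-3k}.
$$
Our matrix has that distribution conditioned on its entries summing to zero, an event of probability at least $1/(n+1)$. Hence $\|\mathbf E\|\le8\sqrt k$ with probability at least $1-(k^2+1)e^{-3k}$. ∎

#### A.2.4 Proof of Proposition 4.3

Take $d=1$, $\Theta_\chi=\Theta_\phi=1$ and $\Theta_\varphi=0$. Give the center the embedding $1$ and each leaf the embedding $\eta=n^{-1/2}$. Put $\beta=\tau/\mu$ and $\beta'=\beta\tanh\eta/\tanh1\le\beta$. The equilibrium value $z_c$ at the center and the common value $z$ at the leaves satisfy
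$$
(1+\beta)z=\eta+\beta z_c,\qquad(1+\beta')z_c=1+\beta'z .
$$
Solving gives
$$
z=\frac{\beta+(1+\beta')\eta}{1+\beta+\beta'}\ge\frac\beta{1+2\beta}.
$$
Thus $\|\mathbf Z^\star\|\to\infty$, while $\|\mathbf Z^{(1)}\|=\|\mathbf X\|\le\sqrt2$. ∎

### A.3 Proofs for Section 5

#### A.3.1 Proof of Lemma 5.1

Cancelling factors in (5) gives (1). The first two factors lie in $[0,1]$. So does the third, since $s\coth s\le\cosh s$ and $s_i\le c_\chi c_X$. So does the fourth, since $b_{ij}\le c_\phi^2s_is_j$. Thus $0\le w_{ij}\le\Lambda/2$, and $\kappa_\Phi\le\Lambda$.

The absolute values in row $i$ of $\Delta_\Phi$ sum to $2(\Delta_\Phi)_{ii}$. This gives the norm inequality, and hence $\lambda_\Phi\le\kappa_\Phi$.

Finally, $\operatorname{diag}(\chi)\Delta_\Phi$ is the Laplacian of a graph with symmetric nonnegative weights. So $\operatorname{diag}(\chi)^{1/2}\Delta_\Phi\operatorname{diag}(\chi)^{-1/2}$ is symmetric positive semidefinite. It has the same eigenvalues and diagonal as $\Delta_\Phi$, which gives $0\le(\Delta_\Phi)_{ii}\le\lambda_\Phi$. ∎

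#### A.3.2 Proof of Theorem 5.2

**Counting.** For each pair $(i,j)$, each of the four factors in (5), and each $\theta\in\{0,\frac1K,\dots,\frac{K-1}K\}$, test whether the factor exceeds $\theta$. Call two parameters in $\Omega$ equivalent if they agree on all $4n^2K$ tests.

The quantities $p_{ij}^2$, $b_{ij}^2$ and $s_i^2$ are polynomials of degree at most $2$ in the $3d^2$ entries of
$$
\Theta_\varphi^\top\Theta_\varphi,\qquad(\Theta_\phi\Theta_\chi)^\top\Theta_\phi\Theta_\chi,\qquad\Theta_\chi^\top\Theta_\chi .
$$
The first three factors are continuous, strictly monotone functions of $p_{ij}^2$, $b_{ij}^2$ and $s_i^2$, respectively. Each of their tests is therefore either constant or a strict comparison of that quantity with a fixed number. The fourth test reads $b_{ij}^2>(\theta c_\phi^2c_\chi c_X)^2s_i^2$. By Lemma 3.2, the number $Q$ of equivalence classes satisfies
$$
Q\le2(16en^2K)^{3d^2}\le(60n^2K)^{3d^2}.
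$$

**Approximation.** Let $\Phi$ and $\Psi$ be equivalent. Corresponding factors lie in $[0,1]$ and differ by at most $1/K$. Corresponding weights thus differ by at most $2\Lambda/K$, and (1) gives $\|(\Delta_\Phi-\Delta_\Psi)\mathbf Z\|_\infty\le(4\Lambda/K)\|\mathbf Z\|_\infty$. Now use
$$
\Delta_\Phi^t-\Delta_\Psi^t=\sum_{l=0}^{t-1}\Delta_\Phi^l(\Delta_\Phi-\Delta_\Psi)\Delta_\Psi^{t-1-l}
$$
in (2). By Lemma 5.1 and the choice of $K$,
$$
\|\mathbf Z_\Phi^{(T)}-\mathbf Z_\Psi^{(T)}\|_\infty\le\frac{4c_X}K\sum_{t=0}^{T-1}tq^t\le\frac{c_X}{2\sqrt n}.
$$
By (3), the two gaps differ by at most $\rho c_X/\sqrt n$.

**Union bound.** Choose one representative of each class before drawing $S$. By Lemma 3.1, with probability at least $1-\delta$, every representative has gap at most
$$
r(\delta/Q)\le r(\delta)+\sqrt{\tfrac12c_1c_2\log Q}\le r(\delta)+c_0'\sqrt{c_1},
$$
where we used $c_2\le8/3$. This proves (6).

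The last assertion of the theorem follows because the sums in (4) and (4′) are at least $1$, and $c_1\min(m,u)\ge1$. ∎

#### A.3.3 Proof of Theorem 5.3

By Lemma 3.1, $G(\mathbf X)\le r(\delta)$ with probability at least $1-\delta$. By (2) and Lemma 5.1,
$$
\|\mathbf Z_\Phi^{(T)}-\mathbf X\|_\infty\le c_X\sum_{t=1}^{T-1}(\kappa_\Phi/\mu)^t ,
$$
so (3) gives (7).

If $T=1$, the sum is empty. If $\mu\ge(4\sqrt n+2)\lambda_\Phi$, then $\kappa_\Phi/\mu\le1/(2\sqrt n+1)$, and the sum is at most $1/(2\sqrt n)$. In both cases the right side of (7) is at most $\rho c_X/\sqrt n+r(\delta)$, which implies (4) and (4′). ∎

#### A.3.4 Proof of Corollary 5.5

By the proof of Lemma 5.1, $\Delta_\Phi$ is self-adjoint for the $\chi$-weighted inner product, with spectrum in $[0,\lambda_\Phi]$. Hence $\mathbf I+\Delta_\Phi/\mu$ is invertible, and $\mathbf Z^\star$ exists and is unique. Subtracting the fixed-point equation from the iteration gives
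$$
\mathbf Z_\Phi^{(T)}-\mathbf Z^\star=-(-\Delta_\Phi/\mu)^T\,\mathbf Z^\star .
$$
The operator norm of $\Delta_\Phi$ is $\lambda_\Phi$ for $\|\cdot\|_\chi$ and at most $\Lambda$ for $\|\cdot\|_\infty$. Together with $\|\mathbf Z^\star\|_\infty\le\|\mathbf Z^\star\|$, this proves both rates. For $\mu>\Lambda$ it also gives $\mathbf Z^\star=\mathbf Z_\Phi^{(\infty)}$, so Theorems 5.2 and 5.3 apply. ∎
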